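\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\RM}{$\mathsf{RM}$}
\newcommand{\df}{\doteq}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\capa}{\operatorname{cap}}

\begin{document}

\title{Fair Resource Allocation without Monotonicity:\\ A Lower Bound for Deterministic Measurement-based Managers and a Fast Scheme with Demand Reports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Measurement-based resource managers aim at fair allocations while assuming little more than continuity of the utilities. We ask how long this must take. With two tasks, one resource and Lipschitz utilities, bisection reaches accuracy $\epsilon$ in $O(\log(1/\epsilon))$ rounds. We prove that with three tasks every deterministic manager needs $\epsilon^{-\Omega(1)}$ rounds in the worst case, even if measurements are exact. The bound becomes $\Omega(\epsilon^{-1/2})$ when the Lipschitz constant may be a sufficiently large power of $1/\epsilon$. We then show that the demand side can remove this barrier. Suppose that each task can search its own utility curve and report the largest amount, up to a given cap, at which its satisfaction does not exceed a given threshold. For Lipschitz utilities, $O(n\log^2(1/\epsilon))$ rounds of reports then yield an allocation among $n$ tasks that is bottleneck-fair to accuracy $\epsilon$, for any number of resources with known increasing loads. The same scheme gives polynomial-time algorithms for explicitly described instances, including approximate stationary points of separable nonconvex piecewise polynomials over polymatroid bases.
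\end{abstract}

\section{Introduction}

A resource manager (\RM) that divides processor time, power or bandwidth among running tasks rarely has a model of those tasks. It can, however, try an allocation and observe how they perform. Chasparis \cite{Cha} built a general framework on this idea, extending earlier work on CPU bandwidth \cite{CMBA}. In it, the operation-level of each task is tuned on a fast timescale, while the \RM\ slowly moves resources towards a fair allocation. A central feature is that utilities need only be continuous in the resources. They need not be monotone or concave in them.

The guarantees in \cite{Cha} are asymptotic and concern one resource. This leaves open what the absence of structure costs. With monotone Lipschitz utilities, each further digit of accuracy takes only a few more measurements. One might expect a well-designed \RM\ to do as well in general, because each utility depends on a single allocation variable and the tasks interact through a single budget.

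We show that no deterministic \RM\ does. With three tasks, the worst-case number of measurements is exponential in the number of digits. We also show that the whole difficulty lies in searching the individual utility curves. If each task can answer one kind of question about its own curve, then the number of rounds is quadratic in the number of digits, for any number of resources.

Section~\ref{sec:related} compares these results with earlier ones, and Section~\ref{sec:problem} fixes the model. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:reports} develops the scheme based on demand reports, and Section~\ref{sec:consequences} applies it to measurements and to computation. Section~\ref{sec:conclusions} lists what remains open.

\medskip\noindent\textit{Notation:}
\begin{itemize}
\item $\mathbf{\Delta}(n)$ is the probability simplex in $\mathbb{R}^n$, and $e_i$ is the $i$th unit vector.
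\item $\dist(p,A)\df\inf_{a\in A}|p-a|$, with $\dist(p,\emptyset)=\infty$.
\item $a^+\df\max\{a,0\}$. Logarithms have base $2$.
\end{itemize}

\section{Related Work and Contributions}\label{sec:related}

The monotone case is well understood. Max-min fair allocations are described by bottleneck resources and computed by progressive filling \cite{BG}. This extends to increasing utilities \cite{CZ} and to complementary resources \cite{GN}. Separable convex allocation problems can be solved at a cost logarithmic in the accuracy, also under polymatroid constraints \cite{Hoc}. Equilibria on parallel links with nondecreasing costs can be learned from a number of queries that is logarithmic in the number of players \cite{FGGS}.

Without monotonicity, polynomial query lower bounds are known for fixed points \cite{HPV} and for stationary points \cite{Vav93} in the plane. Hollender, Maystre and Risse \cite{HMR} recently proved one for envy-free cake cutting among three agents with identical non-monotone valuations. These constructions use functions of two variables. In \cite{HMR}, for instance, the value of the middle piece depends on both cuts. Here only three functions of one variable are available, and changing one value affects a whole line of allocations. In one dimension, deterministic gradient methods face polynomial lower bounds on an unbounded domain \cite{CBS}, but bisection applies once a sign change is bracketed, as it is for two tasks.

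On the algorithmic side, local minima can be found efficiently for separable concave and separable indefinite quadratic knapsack problems \cite{MV,Vav92}. Singleton congestion games with arbitrary costs can be solved in time polynomial in the number of players \cite{IMNSS}, which here corresponds to time polynomial in $1/\epsilon$. In contrast, KKT points of general quadratic programs are CLS-complete to compute \cite{FGHS}. Connected envy-free division among four non-monotone agents needs communication polynomial in $1/\epsilon$, even when every agent knows its own valuation \cite{HR}.

We prove the following.
\begin{enumerate}
\item For three tasks, one resource and $L$-Lipschitz utilities with $L\geq200$, every \emph{deterministic} \RM\ needs $\Omega(\min\{\epsilon^{-1/2},(L/\epsilon)^{1/76}\})$ rounds of exact measurements to reach an $\epsilon$-fair allocation (Theorem~\ref{th:lower}). To our knowledge, this is the first polynomial lower bound for first-order stationarity of a separable function on a simplex of fixed dimension.
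\item If tasks answer \emph{demand reports}, then $O(n\log^2(1/\epsilon))$ rounds suffice for Lipschitz utilities of any shape and any number of resources with known increasing loads (Theorem~\ref{th:reports}). Reports are therefore exponentially more powerful than measurements for a deterministic \RM.
\item Exact measurements suffice at a polylogarithmic cost per monotone piece of the satisfaction curves defined below (Theorem~\ref{th:pieces}). Explicit piecewise polynomial instances with linear or polymatroid constraints are solvable in time polynomial in their size and $\log(1/\epsilon)$ (Theorem~\ref{th:time}).
\end{enumerate}

The lower bound uses a resisting oracle in the sense of \cite{NY}. Its new ingredient is a way of reversing the conclusion suggested by past measurements without creating a fair allocation near them. The scheme of item 2 descends from progressive filling \cite{BG} and is related to the dual greedy method for bottleneck congestion games \cite{HHKS}. Both assume monotonicity. Our scheme lets a task jump over a hill in its curve and processes many such jumps at once. We use none of the convergence statements of \cite{Cha}.

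\section{Problem Formulation and Objective}\label{sec:problem}

\subsection{Framework}

Task $i\in\cI=\{1,\dots,n\}$ has a known weight $\lambda_i\in(0,1]$, an operation-level $s_i\in[0,1]$ and an allocation $v_i\in[0,1]$. User demands are fixed and omitted from the notation. We write $\underline\lambda\df\min_i\lambda_i$.

\begin{assumption}[Utilities]\label{as:u}
Each utility $u_i(s_i,v_i)$ is continuous and takes values in $[1,\bar c]$, where $\bar c$ is known.
\end{assumption}

We call $u_i$ \emph{$L$-Lipschitz} if it is $L$-Lipschitz in $v_i$ for every $s_i$. In \cite{Cha}, $u_i$ is also concave and continuously differentiable in $s_i$. Our hard instances have these properties, and our algorithms do not need them.

\begin{assumption}[Resources]\label{as:r}
There are finitely many resources. Resource $r$ is used by a set $\cI_r\subseteq\cI$ of tasks. Its load $h_r(v)$ is a known continuous function of $(v_i)_{i\in\cI_r}\geq0$, strictly increasing in each argument, with $h_r(0)=0$. The feasible set is
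\[
\cV\df\{v\geq0:\ h_r(v)\leq1\text{ for all }r\}.
\]
Units are chosen so that $\max\{a:ae_i\in\cV\}=1$ for every $i$.
\end{assumption}

By \emph{one resource} we always mean the setting of \cite{Cha}, where the only load is $\sum_iv_i$.

\subsection{Fairness and efficiency}

A task is efficient when its operation-level maximizes its utility. As in the slow-timescale limit of \cite{Cha}, we take this adjustment to be complete whenever the \RM\ observes the task. Define
\[
u_i^*(v_i)\df\max_{s_i}u_i(s_i,v_i),\qquad g_i(v_i)\df v_i\,u_i^*(v_i)/\lambda_i .
\]
We call $g_i$ the \emph{satisfaction} of task $i$. It is continuous, vanishes at $0$, and takes values in $[0,\bar c/\underline\lambda]$.

\begin{definition}[Fair allocation]\label{def:fair}
An allocation $v\in\cV$ is $\epsilon$-fair if every task $i$ uses a resource $r$ such that $h_r(v)=1$ and
\[
g_j(v_j)\leq g_i(v_i)+\epsilon\quad\text{for all }j\in\cI_r .
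\]
It is fair if this holds with $\epsilon=0$.
\end{definition}

This is the bottleneck condition of \cite{BG,CZ}. With one resource it says that $v\in\mathbf{\Delta}(n)$ and that the spread $\sigma(v)\df\max_ig_i(v_i)-\min_ig_i(v_i)$ is at most $\epsilon$. To compare with \cite{Cha}, put $\omega_i\df\lambda_i/u_i^*(v_i)$. The fairness measure used there is $\Phi_i=\omega_i-v_i\sum_j\omega_j$. Since $v_j=\omega_jg_j(v_j)$ and $\sum_jv_j=1$,
\[
\Phi_i=\sum_j\omega_i\omega_j\big(g_j(v_j)-g_i(v_i)\big).
\]
Hence $(\underline\lambda/\bar c)^2\sigma(v)\leq\max_i|\Phi_i|\leq n\sigma(v)$, and the two notions agree.

\subsection{Examples}

Assumption~\ref{as:r} covers a processor with $\kappa\geq1$ cores, where $v_i\leq1$ and $\sum_iv_i\leq\kappa$ \cite{CMBA}. It also covers flows sharing the links of a network, and nonlinear budgets such as $\sum_i(2^{v_i}-1)\leq1$.

If $u_i^*$ is nondecreasing, then $g_i$ is strictly increasing. Satisfaction decreases where performance falls faster than $1/v_i$. A drop of this kind may occur, for example, when a larger allocation spreads a parallel job over a further memory node.

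\subsection{Objective}

Given $\epsilon\in(0,1]$, we want an $\epsilon$-fair allocation after few rounds. We compare two kinds of round.

In a \emph{measurement round}, the \RM\ applies some $v\in\cV$ and learns every $u_i^*(v_i)$, hence every $g_i(v_i)$, exactly. A deterministic \RM\ is any rule that chooses the next allocation from the past measurements. Its memory and computation are unlimited, and its final answer counts as one more applied allocation.

For the second kind, let $N\geq2$ be a known integer such that
\begin{equation}\label{eq:N}
|g_i(a)-g_i(a')|\leq\epsilon/3\quad\text{for all $i$, whenever }|a-a'|\leq1/N .
\end{equation}
For $L$-Lipschitz utilities we may take $N=\lceil3(L+\bar c)/(\underline\lambda\epsilon)\rceil$. Extend $g_i$ by its value at $1$. For integers $x\geq0$, put
\[
\ell_i(x)\df\lfloor3g_i(x/N)/\epsilon\rfloor\in\{0,\dots,K\},\qquad K\df\lfloor3\bar c/(\underline\lambda\epsilon)\rfloor .
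\]

\begin{definition}[Demand report]
Given an integer threshold $t\geq0$ and an integer cap $b\geq0$, task $i$ reports
\[
R_i(t,b)\df\max\{x\in\{0,\dots,b\}:\ \ell_i(x)\leq t\}.
\]
We set $R_i(-1,b)\df0$. In a \emph{report round}, the \RM\ obtains at most one report from each task.
\end{definition}

A report is a single integer. Producing it requires the task to search its own curve, and we assume that it does so truthfully.

\section{Limits of Measurement-based Allocation}\label{sec:lower}

In this section there are three tasks, one resource, and all weights equal $1$. Fix a deterministic \RM\ and a number of rounds $Q\geq1$. We build the utilities while the \RM\ runs.

The construction has a front that advances in every round. Ahead of the front we give default answers, which suggest that task 1 should receive more. Behind the front the opposite is true almost everywhere, so the default answers given earlier survive only as narrow spikes. The work lies in shaping the spikes so that they create no fair allocation. A late spike of task 2 or 3 must cover the mirror images of earlier spikes, and these must cover mirror images in turn. We lower the height with each reflection. Because the default value of task 1 rises along the path of the front, a bounded number of reflections is then enough.

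\subsection{Construction}

Set
\[
q\df3Q,\qquad W\df200q^{72},\qquad D\df30qW,\qquad M\df12(Q+1)D .
\]
We describe an allocation by the coordinates
\begin{equation}\label{eq:coord}
x=\tfrac M2\big(\tfrac13-v_1\big),\qquad y=M\big(v_2-\tfrac13\big),\qquad z=M\big(v_3-\tfrac13\big).
\end{equation}
They lie in $\mathcal J\df[-M/3,2M/3]$, and $\sum_iv_i=1$ is equivalent to $y+z=2x$. We shall define $G_1,G_2,G_3:\mathcal J\to[-M,M]$ and take
\begin{equation}\label{eq:hard}
u_i(s_i,v_i)\df\min\{6,1/v_i\}\cdot\big(2+\theta\,G_i/M\big),
\end{equation}
where $G_1,G_2,G_3$ are evaluated at $x,y,z$, respectively. The constant $\theta\in(0,1]$ is fixed in advance. A measurement therefore reveals $G_1(x)$, $G_2(y)$ and $G_3(z)$.

For a finite set $P\subset\mathbb R$, define
\begin{align*}
C(P)&\df\{(p+p')/2:\ p,p'\in P\},\\
A_0(P)&\df P,\qquad A_{j+1}(P)\df\{p+p'-a:\ p,p'\in P,\ a\in A_j(P)\}.
\end{align*}
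Thus $A_{j+1}(P)$ consists of the reflections of $A_j(P)$ in the points of $C(P)$. These sets grow with $P$. By induction, $A_j(P)\subseteq A_{j+1}(P)$ and $|A_j(P)|\leq|P|^{2j+1}$.

Let $P_k$ be the set of all coordinates \eqref{eq:coord} of the allocations in rounds $1,\dots,k$. Then $P_0=\emptyset$ and $|P_k|\leq q$. Put $T_j\df jD$ for $j\leq0$, and
\[
(G_1,G_2,G_3)(p)\df(M,-M,-M)\quad\text{for }p\leq0 .
\]
When the \RM\ has chosen its $k$th allocation, we perform three steps.

\medskip\noindent\emph{Step 1: advance the front.} Choose $T_k\in[kD,kD+D/2]$ with
\begin{equation}\label{eq:front}
\dist(T_k,P_k)\geq3W,\quad\dist(T_k,C(P_k))\geq2,\quad\dist(T_k,A_{36}(P_k))\geq576 .
\end{equation}
This is possible because the excluded set has measure at most $6qW+4q^2+1152q^{73}\leq12qW<D/2$. The fronts determine an increasing function $\Lambda$ by
\[
\Lambda(4j+a)\df T_j+aW\qquad(j\in\mathbb Z,\ j\leq k,\ -1\leq a\leq2),
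\]
with linear interpolation in between. All its slopes lie in $[W,3D/2]$. Later rounds only extend its domain.

\medskip\noindent\emph{Step 2: fix the functions on the block $B_k\df(T_{k-1},T_k]$.} For $p\in\mathbb R$, define the \emph{depth}
\[
\delta_k(p)\df\min\Big\{18,\ \min_{j\geq0}\Big(\frac j2+\frac{\dist(p,A_j(P_{k-1}))}{32}\Big)\Big\}.
\]
For $p\in B_k$, let $\chi(p)\df\min\{1,\dist(p,P_{k-1})\}$ and define the \emph{ranks}
\begin{align*}
\rho_2(p)&\df(1-\chi(p))\,\Lambda^{-1}(p)+\chi(p)\,(4k-\delta_k(p)),\\
\rho_3(p)&\df(1-\chi(p))\,\Lambda^{-1}(p)+\chi(p)\,(4k-3-\delta_k(p)).
\end{align*}
On $B_k$, put
\begin{align}
G_1(p)&\df\min\big\{M,\ p-2D+2M\,(\dist(p,C(P_{k-1}))-1)^+\big\},\label{eq:G1}\\
G_i(p)&\df\max\big\{-M,\ \Lambda(\rho_i(p))-2M\,(\delta_k(p)-17)^+\big\},\quad i=2,3.\label{eq:G2}
\end{align}

\medskip\noindent\emph{Step 3: answer.} At a coordinate $p\leq T_k$, use the values already fixed. At $p>T_k$, use the \emph{default values}
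\[
(G_1,G_2,G_3)(p)=(p-2D,\ p,\ p).
\]

After round $Q$, assign the default values to all $p\geq T_Q+W$, and interpolate linearly on $[T_Q,T_Q+W]$. Note that $T_Q+W\leq M/12$, that $|G_i|\leq M$, and that
\begin{equation}\label{eq:floor}
G_1(p)\geq p^+-2D\quad\text{for all }p\in\mathcal J .
\end{equation}

\subsection{Consistency}

\begin{proposition}[Consistency]\label{pr:consistent}
The functions $G_i$ agree with all answers given, and they are $3M$-Lipschitz.
\end{proposition}

\begin{proof}
Only default answers need checking. Let $p\in P_k$ and $p>T_k$. If $p>T_Q$, then $p\geq T_Q+3W$ by \eqref{eq:front}, so $p$ keeps its default values. Otherwise $p\in B_l$ with $l>k$, and $p\in P_{l-1}$. Then $\chi(p)=\delta_l(p)=0$ and $p\in C(P_{l-1})$, so \eqref{eq:G1} and \eqref{eq:G2} return the default values.

Both endpoints of $B_k$ satisfy the three distance bounds of \eqref{eq:front} with $P_{k-1}$ in place of $P_k$. At these endpoints $\delta_k=18$, and the formulas give $(M,-M,-M)$. The functions are therefore continuous.

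On a block, $G_1$ is $(2M+1)$-Lipschitz. Each rank interpolates, with the $1$-Lipschitz weight $\chi$, between two $1$-Lipschitz functions with values in $[4k-21,4k]$. It is thus $22$-Lipschitz. So $G_2$ and $G_3$ have Lipschitz constant at most $33D+M/16\leq3M$ on a block. On $[T_Q,T_Q+W]$ the slopes are at most $2M/W$ in absolute value, and elsewhere at most $1$.
\end{proof}

\subsection{Separation}

Call $p\in B_k$ \emph{marked} if $\dist(p,P_{k-1})<1$.

\begin{lemma}[Ranks and reflections]\label{lm:ranks}
\leavevmode
\begin{enumerate}
\item[(a)] For $p\in B_k$ and $i=2,3$, we have $4k-3-\delta_k(p)\leq\rho_i(p)\leq4k-\delta_k(p)$.
\item[(b)] If $p\in B_k$ is marked, then $\delta_k(p)<1/32$, $\rho_2(p)\geq4k-2$ and $\rho_3(p)\leq4k-1$.
\item[(c)] If $k\leq l$, then $\delta_l\leq\delta_k$ everywhere.
\item[(d)] If $\dist\big((y+z)/2,\,C(P_{l-1})\big)\leq2$, then $|\delta_l(y)-\delta_l(z)|\leq5/8$.
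\end{enumerate}
\end{lemma}

\begin{proof}
At an unmarked point $\chi=1$, which gives (a). At a marked point, the term $j=0$ gives $\delta_k(p)<1/32$. By \eqref{eq:front}, such a point is at least $3W-1\geq2W$ away from both ends of its block. Hence $\Lambda^{-1}(p)\in[4k-2,4k-1]$, which gives (a) and (b). Claim (c) follows from $P_{k-1}\subseteq P_{l-1}$.

For (d), choose $p,p'\in P_{l-1}$ with $|y+z-p-p'|\leq4$. If $a\in A_j(P_{l-1})$, then $a'=p+p'-a$ belongs to $A_{j+1}(P_{l-1})$, and $|z-a'|\leq|y-a|+4$. Thus $\delta_l(z)\leq\delta_l(y)+1/2+4/32$. Exchanging $y$ and $z$ completes the proof.
\end{proof}

\begin{proposition}[Separation]\label{pr:separation}
Let $x,y,z\in\mathcal J$ satisfy $y+z=2x$, with none of them in $(T_Q,T_Q+W)$. Then two of the numbers $G_1(x),G_2(y),G_3(z)$ differ by at least $W/4$.
\end{proposition}

\begin{proof}
Suppose that all differences are less than $W/4$. Let $a$ be the smaller and $b$ the larger of $y$ and $z$, breaking a tie arbitrarily. Then $a\leq x\leq b$. We write $G(a),\rho(a)$ and $G(b),\rho(b)$ for the values and ranks of the corresponding tasks.

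\emph{All three points lie in blocks.} If $a\leq0$, then $G(a)=-M$, while $G_1(x)\geq-2D$. If $a\geq T_Q+W$, then $G(b)-G_1(x)=b-x+2D\geq2D$. Both cases are impossible, so $a\in B_k$ for some $k$. By Lemma~\ref{lm:ranks}(a), $G(a)\leq\Lambda(4k)=T_k$. If $b\geq T_Q+W$, then $G(b)-G(a)\geq W$, which is again impossible. Hence $b\in B_l$ and $x\in B_m$, with $k\leq m\leq l$.

\emph{The depths are below $17$.} By \eqref{eq:floor} and $x>T_{k-1}\geq(k-1)D$,
\[
G(a)>(k-3)D-W/4>T_{k-4}=\Lambda(4k-16).
\]
In particular $G(a)>-M$. Hence $G(a)\leq\Lambda(4k-\delta_k(a))$ by \eqref{eq:G2} and Lemma~\ref{lm:ranks}(a), and so $\delta_k(a)<16$.

Next, $G_1(x)<T_k+W/4<M$. By \eqref{eq:G1}, this forces $\dist(x,C(P_{m-1}))<2$. Since $P_{m-1}\subseteq P_{l-1}$, parts (c) and (d) of Lemma~\ref{lm:ranks} give
\begin{equation}\label{eq:depths}
|\delta_l(y)-\delta_l(z)|\leq5/8,\qquad\delta_l(b)\leq\delta_k(a)+5/8<17 .
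\end{equation}
Every rank is at least $-17$, and $\Lambda(-17)=-4D-W>-M$. Therefore $G_2(y)=\Lambda(\rho_2(y))$ and $G_3(z)=\Lambda(\rho_3(z))$. As the slopes of $\Lambda$ are at least $W$,
\begin{equation}\label{eq:close}
|\rho_2(y)-\rho_3(z)|<1/4 .
\end{equation}

\emph{Different blocks.} If $l>k$, then Lemma~\ref{lm:ranks}(a) and \eqref{eq:depths} give
\[
\rho(b)-\rho(a)\geq4(l-k)-3-\delta_l(b)+\delta_k(a)\geq3/8,
\]
contrary to \eqref{eq:close}.

\emph{The same block.} Let $l=m=k$. We use Lemma~\ref{lm:ranks}(b) and \eqref{eq:depths}.
\begin{itemize}
\item If neither $y$ nor $z$ is marked, then $\rho_2(y)-\rho_3(z)\geq3-5/8$.
\item If only $y$ is marked, then $\rho_2(y)\geq4k-2$ and $\rho_3(z)\leq4k-3$.
\item If only $z$ is marked, then $\delta_k(y)\leq21/32$, and so $\rho_2(y)-\rho_3(z)\geq11/32$.
\end{itemize}
Each case contradicts \eqref{eq:close}. Finally, if both are marked, then $\dist(x,C(P_{k-1}))<1$. Hence
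\[
G_1(x)=x-2D\leq T_k-2D\leq T_{k-1}-D/2,
\]
whereas $G_2(y)\geq\Lambda(4k-2)>T_{k-1}$. This is the last contradiction needed.
\end{proof}

In other words, the three values can meet only if some coordinate lies just ahead of the final front, where the \RM\ has never looked.

\subsection{Lower bound}

\begin{theorem}[Deterministic measurement complexity]\label{th:lower}
There is an absolute constant $c_0>0$ with the following property. Let $L\geq200$, $\epsilon\in(0,1]$, and let $Q$ be a positive integer with
\[
Q\leq c_0\min\big\{\epsilon^{-1/2},\ (L/\epsilon)^{1/76}\big\}.
\]
For every deterministic \RM\ for three tasks with unit weights and one resource, there are $L$-Lipschitz utilities such that none of its first $Q$ allocations is $\epsilon$-fair. The utilities take values in $[1,18]$ and do not depend on the operation-levels.
\end{theorem}

\begin{proof}
Use the construction with $\theta\df10^4Q^2\epsilon$, which is at most $1$ if $c_0\leq1/100$. By Proposition~\ref{pr:consistent} and determinism, the \RM\ applies the same $Q$ allocations when it is run on the completed utilities \eqref{eq:hard}.

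The first factor in \eqref{eq:hard} lies in $[1,6]$ and is $36$-Lipschitz. The second lies in $[1,3]$ and is $3\theta M$-Lipschitz in $v_i$. So $u_i\in[1,18]$, with Lipschitz constant at most $108+18\theta M$. Since $M\leq2160Q^2W$, we have $\theta M=O(\epsilon Q^{76})$. For small enough $c_0$, the Lipschitz constant is at most $108+L/3\leq L$.

Let $v$ be one of the $Q$ allocations. If $\sum_iv_i<1$, it is not $\epsilon$-fair. Otherwise $y+z=2x$, and
\[
g_i(v_i)=\min\{6v_i,1\}\,(2+\theta G_i/M).
\]
We claim that $\sigma(v)\geq\theta W/(4M)$. There are three cases.
\begin{itemize}
\item All $v_i\geq1/6$. Proposition~\ref{pr:separation} gives the claim, because $x,y,z\in P_Q$ are at least $3W$ away from $T_Q$.
\item $v_1<1/6$. Then $\max\{y,z\}\geq x>M/12\geq T_Q+W$. One of the tasks 2 and 3 has satisfaction at least $2+\theta x/M$, while $g_1(v_1)\leq2+\theta(x-2D)/M$.
\item $v_1\geq1/6$ and $v_i<1/6$ for some $i\in\{2,3\}$. Then $g_i(v_i)\leq2-\theta$, while $g_1(v_1)\geq2-2\theta D/M\geq2-\theta/12$ by \eqref{eq:floor}.
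\end{itemize}
Thus $\sigma(v)\geq\theta/(8640Q^2)>\epsilon$.
\end{proof}

\subsection{Discussion}

For $L=200$ the bound is $\epsilon^{-\Omega(1)}$, and for $L=200\epsilon^{-37}$ it is $\Omega(\epsilon^{-1/2})$. In both regimes two tasks need only $O(\log(1/\epsilon))$ rounds, since $g_1(a)-g_2(1-a)$ changes sign on $[0,1]$. Three is therefore the smallest number of tasks for which the bound can hold.

The theorem covers every deterministic rule, whatever its step-sizes, filters or memory. Reading $g_i$ as a derivative $F_i'$, it is also a lower bound for finding a stationary point of $F_1(v_1)+F_2(v_2)+F_3(v_3)$ on the simplex from gradients alone. Reading $g_i$ as a latency, it applies to Wardrop equilibria on three parallel links with non-monotone latencies. The proof does not cover randomized managers, because the spikes are placed where the \RM\ is known to measure.

\section{Allocation with Demand Reports}\label{sec:reports}

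We return to $n$ tasks and arbitrary resources. Allocations are measured in units of $1/N$, so we work with vectors $f\in N\cV$. Until the proof of Theorem~\ref{th:reports}, the $\ell_i$ may be \emph{arbitrary} maps into $\{0,\dots,K\}$ with $\ell_i(0)=0$.

\subsection{States and elementary moves}

For $f\in N\cV$, let $\capa_i(f)$ be the largest value to which $f_i$ can be raised within $N\cV$, the other coordinates being fixed. It does not depend on $f_i$ and is nonincreasing in the other coordinates. At this value some resource used by $i$ is saturated.

The \RM\ keeps a vector $f\in N\cV$, an integer threshold $t\geq0$, and a set $\cA$ of active tasks, whose coordinates are integers. The state $(f,t,\cA)$ is \emph{valid} if
\begin{itemize}
\item[(V1)] $\ell_i(\lfloor f_i\rfloor)\leq t$ for all $i\in\cI$;
\item[(V2)] $\ell_i(x)\geq t$ for all $i\in\cA$ and all integers $x$ with $f_i<x\leq\capa_i(f)$;
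\item[(V3)] $\max\{\ell_i(f_i),\ell_i(f_i+1)\}\geq t$ for all $i\in\cA$.
\end{itemize}
The initial state $(0,0,\cI)$ is valid. The \emph{width} of an active task is $w_i\df\lfloor\capa_i(f)\rfloor-f_i$. We use two moves.
\begin{itemize}
\item \emph{Raise.} If $i\in\cA$ and $x$ is an integer with $f_i<x\leq\capa_i(f)$ and $\ell_i(x)\leq t$, set $f_i$ to $x$.
\item \emph{Retire.} If $i\in\cA$ and $w_i=0$, set $f_i$ to $\capa_i(f)$ and remove $i$ from $\cA$.
\end{itemize}
Both moves preserve validity. In a raise, (V2) gives $\ell_i(x)=t$, so (V1) and (V3) still hold. A retirement leaves $\lfloor f_i\rfloor$ unchanged. In both cases the ranges in (V2) can only shrink.

\subsection{Threshold update}

Raising one task at a time could take a number of steps proportional to $N$. The next procedure skips most of them.

\begin{lemma}[Halving]\label{lm:halving}
Let $(f,t,\cA)$ be valid, with $\cA\neq\emptyset$ and all widths positive. In $O(\log K)$ report rounds, the \RM\ can reach a valid state with the same active set, in which no coordinate has decreased and some width is at most half of what it was.
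\end{lemma}

\begin{proof}
For $i\in\cA$, let $m_i\df f_i+\lceil w_i/2\rceil$. For an integer $\tau\geq t$, define
\[
f_i^\tau\df\max\{f_i,\ R_i(\tau-1,m_i)\}\quad(i\in\cA),\qquad f_i^\tau\df f_i\quad(i\notin\cA).
\]
Say that $\tau$ \emph{passes} if
\begin{itemize}
\item[(a)] $f^\tau\in N\cV$;
\item[(b)] $f_i^\tau<m_i$ for all $i\in\cA$;
\item[(c)] $R_i(\tau-1,\lfloor\capa_i(f^\tau)\rfloor)\leq f_i^\tau$ for all $i\in\cA$.
\end{itemize}
This test takes two rounds. If $\tau$ passes, then $(f^\tau,\tau,\cA)$ is valid. Indeed, (V1) follows from the definition of $f^\tau$, and (V2) follows from (c). By (b), $R_i(\tau-1,m_i)<f_i^\tau+1\leq m_i$, so $\ell_i(f_i^\tau+1)\geq\tau$. This is (V3).

By (V2), $f^t=f$ and $t$ passes. By (V3), $t\leq K$. The value $K+1$ fails (b). Bisection between a passing and a failing value therefore finds a passing $\tau$ such that $\tau+1$ fails. This does not require passing to be monotone in $\tau$.

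Move to the state $(f^\tau,\tau,\cA)$, and put $f'\df f^{\tau+1}\geq f^\tau$. Whenever $f_i'>f_i^\tau$, we have $\ell_i(f_i')\leq\tau$. Try to raise these coordinates to $f_i'$, one after another. If some $f_i'$ exceeds the current value of $\capa_i$, stop. Since $f_i'\leq m_i$, the width of $i$ is now at most $m_i-1-f_i\leq w_i/2$.

Otherwise we reach the valid state $(f',\tau,\cA)$, so $\tau+1$ fails (b) or (c). If it fails (b), then $f_i'=m_i$ for some $i$, whose width is now at most $w_i/2$. If it fails (c), then for some $i$
\[
x\df R_i(\tau,\lfloor\capa_i(f')\rfloor)>f_i'\geq R_i(\tau,m_i).
\]
As $\ell_i(x)\leq\tau$, this implies $x>m_i$. Raising coordinate $i$ to $x$ leaves it a width of at most $w_i/2$.
\end{proof}

\subsection{Overall scheme}

Start from $(0,0,\cI)$. While some task is active, retire a task of width zero if there is one, and otherwise apply Lemma~\ref{lm:halving}.

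\begin{proposition}[Bottlenecks]\label{pr:bottleneck}
The scheme stops after $O(n\log N\log K)$ report rounds, or $O(\log N\log K)$ with one resource. At the final vector $f$, each task $i$ uses a resource $r$ with $h_r(f/N)=1$ and
\begin{equation}\label{eq:certificate}
\ell_j(\lfloor f_j\rfloor)\leq\max\{\ell_i(\lfloor f_i\rfloor),\ \ell_i(\lfloor f_i\rfloor+1)\}\quad\text{for all }j\in\cI_r .
\end{equation}
\end{proposition}

\begin{proof}
Widths are integers that start at $N$ and never increase. Each can be halved at most $1+\log N$ times while positive. With one resource, all active tasks have the same width $\lfloor N-\sum_jf_j\rfloor$. This gives both bounds.

When $i$ retires, some resource $r$ that it uses is saturated. At that moment, (V1) and (V3) give \eqref{eq:certificate}. Afterwards $f$ never decreases and stays feasible. Since $h_r$ is strictly increasing, no coordinate in $\cI_r$ changes again.
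\end{proof}

\begin{theorem}[Fairness from demand reports]\label{th:reports}
Under Assumptions~\ref{as:u} and~\ref{as:r}, and with $N$ as in \eqref{eq:N}, the scheme finds an $\epsilon$-fair allocation in $O(n\log N\log K)$ report rounds. With one resource the factor $n$ is absent. For $L$-Lipschitz utilities the number of rounds is
\[
O\Big(n\log^2\frac{3(L+\bar c)}{\underline\lambda\,\epsilon}\Big).
\]
\end{theorem}

\begin{proof}
Let $v=f/N$, and let $t$ be the right side of \eqref{eq:certificate}. By \eqref{eq:N}, $g_j(v_j)\leq(t+2)\epsilon/3$ and $g_i(v_i)\geq(t-1)\epsilon/3$.
\end{proof}

\subsection{Discussion}

The bound does not depend on the number of resources or on how often the curves oscillate. Feasibility and saturation hold exactly, and only the comparison of satisfactions is approximate. Letting $\epsilon\downarrow0$ and passing to a subsequence with fixed bottleneck resources shows that an exactly fair allocation exists.

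In both regimes discussed after Theorem~\ref{th:lower}, $O(\log^2(1/\epsilon))$ reports suffice, while polynomially many measurements are necessary for a deterministic \RM. Conversely, $nN$ measurement rounds determine all possible reports. For fixed $L\geq200$ and $\bar c\geq18$, the deterministic measurement complexity of three tasks with unit weights and one resource is thus $\epsilon^{-\Theta(1)}$.

\section{Measurements and Computation}\label{sec:consequences}

\subsection{Curves with few turning points}

If the tasks cannot report, the \RM\ can guess their reports and correct itself when a guess is refuted.

\begin{theorem}[Measurement-based scheme]\label{th:pieces}
In the setting of Theorem~\ref{th:reports}, suppose that $[0,1]$ splits into $\mu_i$ closed intervals on each of which $g_i$ is constant or strictly monotone. Put $\mu\df\sum_i\mu_i$. A deterministic \RM\ that knows neither the intervals nor $\mu$ finds an $\epsilon$-fair allocation in $O(\mu n^2\log^2N\log K)$ rounds of exact measurements.
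\end{theorem}

\begin{proof}
Write $\gamma_i(x)\df g_i(x/N)$. Any one value of $\gamma_i$ can be measured in one round, and we regard $\gamma_i(0)=0$ as measured. Call an integer $0<x<N$ a \emph{pit} if $\gamma_i(x)\leq\gamma_i(x\pm1)$. The \RM\ keeps a set $Z_i$ of measured pits, initially empty.

It \emph{guesses} that the minimum of $\gamma_i$ on an integer interval $[a,b]$ is the minimum over $\{a,b\}\cup(Z_i\cap[a,b])$. A guess costs two measurements. The report $R_i(t,b)$ is the largest $a\leq b$ with $\min_{[a,b]}\ell_i\leq t$, so bisection obtains a simulated report from $O(\log N)$ guesses. The \RM\ runs the scheme with these simulated reports. When the scheme stops, it also measures $\gamma_i$ at $\lfloor f_i\rfloor$ and $\lfloor f_i\rfloor+1$ for every $i$.

The run is aborted as soon as some measured point $x\in[a,b]$ has a value below a guess made for $[a,b]$ in this run. Then $\gamma_i(x)<\min\{\gamma_i(a),\gamma_i(b)\}$. Repeatedly probe the midpoint of the longer side of this bracket, and keep the lower of the two interior points together with its two neighbors among the four. After $O(\log N)$ measurements this gives a pit $x^*\in(a,b)$ with $\gamma_i(x^*)\leq\gamma_i(x)$. The \RM\ adds $x^*$ to $Z_i$ and starts a new run.

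The pit $x^*$ is new, since its value is below the guess. We claim that it shares no piece with an earlier $x'\in Z_i$. A strictly monotone piece cannot contain two pits. If a constant piece contained both, then either $x'\in[a,b]$ or the piece would contain $a$ or $b$. The guess would then be at most $\gamma_i(x^*)$, which is false. Hence at most $\mu$ runs are aborted.

As long as a run is not aborted, all its guesses are correct for the functions that equal $\gamma_i$ at measured points and $\bar c/\underline\lambda$ elsewhere. The run is therefore an initial part of a correct run for the roundings of these functions. By Proposition~\ref{pr:bottleneck}, it uses $O(n^2\log^2N\log K)$ measurements. In the last run, \eqref{eq:certificate} holds for the modified functions and involves only measured points. So it holds for the true $\ell_i$, and $f/N$ is $\epsilon$-fair.
\end{proof}

The satisfactions in Theorem~\ref{th:lower} are piecewise polynomials of bounded degree with $Q^{O(1)}$ pieces. Some polynomial dependence on $\mu$ is therefore unavoidable in any deterministic bound that is polylogarithmic in $N$ and $K$.

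\subsection{Polynomial-time computation}

Piecewise polynomials are given here by listing their rational breakpoints and all their rational coefficients, and $\epsilon$ is rational. Let $\varphi:2^{\cI}\to\mathbb Z$ be nondecreasing and submodular, with $\varphi(\emptyset)=0$. Its base polytope is
\[
\mathcal B\df\Big\{v\geq0:\ \sum_{i\in S}v_i\leq\varphi(S)\text{ for all }S\subseteq\cI,\text{ with equality for }S=\cI\Big\}.
\]
We use two standard facts \cite{Fuj,GLS}. First, at a point satisfying all these inequalities, the sets for which equality holds are closed under union. Second, an integer-valued submodular function given by a value oracle can be minimized in polynomial time.

\begin{theorem}[Computation]\label{th:time}
\leavevmode
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{as:u} and~\ref{as:r}, let the $g_i$ be piecewise polynomials and the loads be listed rational linear functions. An $\epsilon$-fair allocation can be computed in time polynomial in the input size and $\log(1/\epsilon)$. If the $g_i$ are piecewise linear, an exactly fair allocation can be computed in polynomial time.
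\item[(b)] Let $F_1,\dots,F_n$ be continuously differentiable piecewise polynomials on $[0,\varphi(\cI)]$, not necessarily convex, and let $\varphi$ be given by a value oracle. In time polynomial in the size of the $F_i$, $\log(1+\varphi(\cI))$ and $\log(1/\epsilon)$, one can compute $v\in\mathcal B$ such that
\[
F_i'(v_i)-F_j'(v_j)\geq-\epsilon
\]
whenever $e_i-e_j$ is a feasible direction of $\mathcal B$ at $v$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Bounds on $g_i$ and its slopes can be read from the coefficients, so $\log N$ and $\log K$ are polynomially bounded. The report $R_i(t,b)$ is the largest integer $x\leq b$ with $g_i(x/N)<(t+1)\epsilon/3$. Either $x=b$, or some nonconstant piece of $g_i$ takes the value $(t+1)\epsilon/3$ in $[x/N,(x+1)/N]$. Univariate root isolation \cite{BPR} thus computes reports in polynomial time. The values $\capa_i$ are minima of linear expressions. The retired coordinates solve a triangular linear system formed from the input coefficients and integers of polynomial length, so their lengths are polynomial as well. Theorem~\ref{th:reports} gives the first claim.

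For piecewise linear $g_i$, take an $\epsilon$-fair allocation and record, for each task, its linear piece and its bottleneck resource. With these choices fixed, minimizing $\epsilon'\geq0$ over all $\epsilon'$-fair allocations is a linear program with value at most $\epsilon$. Its value is a rational number whose length is bounded by a polynomial $\pi$ in the input size, independently of the choices. If $\epsilon<2^{-\pi}$, the value is zero, and an optimal solution is fair.

(b) Discard the elements with $\varphi(\{i\})=0$. Regard each nonempty set $S$ as a resource with load $\sum_{i\in S}v_i/\varphi(S)$. Add a common constant to the $F_i'$ to make them nonnegative, extend them by their last values, and use them in place of the $g_i$. Choose $N$ as in \eqref{eq:N}, let $K$ bound the resulting $\ell_i$, and reset $\ell_i(0)$ to $0$. The choice of units in Assumption~\ref{as:r} served only to bound the initial widths, which are now at most $N\varphi(\cI)$. We have
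\[
\capa_i(f)=\min_{S\ni i}\Big(N\varphi(S)-\sum_{j\in S\setminus\{i\}}f_j\Big).
\]
This is a submodular minimization, and it shows that $f$ stays integral. The scheme thus runs in polynomial time.

Let $v=f/N$. By Proposition~\ref{pr:bottleneck}, every $i$ lies in a tight set $S_i$. Their union $\cI$ is tight, so $v\in\mathcal B$. If $e_i-e_j$ is a feasible direction with $i\neq j$, then $j\in S_i$ and $f_j\geq1$. The reset therefore does not affect the left side of \eqref{eq:certificate}, and it can only lower the right side. As in Theorem~\ref{th:reports}, we obtain $F_j'(v_j)\leq F_i'(v_i)+\epsilon$.
\end{proof}

The feasible directions $e_i-e_j$ generate the tangent cone of $\mathcal B$ \cite{Fuj}. The conclusion of (b) is thus the approximate KKT condition for minimizing $\sum_iF_i(v_i)$ over $\mathcal B$.

\section{Conclusions and Future Work}\label{sec:conclusions}

Dropping monotonicity has a cost that asymptotic analysis does not reveal. With three tasks and Lipschitz utilities, a deterministic measurement-based \RM\ may need exponentially many rounds in the number of digits of accuracy. If the tasks can search their own curves, a quadratic number of report rounds suffices, for any number of resources.

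We have not determined the best exponent in Theorem~\ref{th:lower}, and we made little attempt to optimize the value $1/76$. We also do not know whether a randomized \RM\ can always succeed with polylogarithmically many measurements. Finally, our upper bounds assume exact measurements or truthful reports. Noisy and strategic reports remain to be studied.

\end{document}
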